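\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cost}{\overline{\mathcal{C}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\rr}{\mathbf{r}}

\title{Reading out categories from a Poisson population:\\ from the degree of the decoder to accuracy and time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnasse-Gahot and Nadal model categorization with $N$ independent Poisson neurons, observed for a time $\tau$ and followed by a linear-softmax read-out of the posterior probabilities. The Kullback--Leibler cost of their network is of order $1/(N\tau)$. Here we determine how far this cost can be lowered when the tuning curves are optimized and the linear stage is replaced by a polynomial of fixed degree $d$. We assume a one-dimensional stimulus, a graded transition between two categories, log-posteriors of bounded variation, firing rates between a positive baseline and a maximum, large $N$, and $\tau\ge1$.

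For $d\le2$, no choice of tuning curves improves the order $1/(N\tau)$. For $d\ge3$ and bell-shaped (unimodal or monotone) tuning curves, the minimal cost is, up to constant factors,
\[
(N\tau)^{-2+1/L}+\frac1{N^2\tau},\qquad L=3\cdot2^{d-3}.
\]
At fixed $\tau$, successive degrees thus give the exponents $1,\,1,\,5/3,\,11/6,\,23/12,\dots$, and no fixed degree matches the best network with a Bayesian decoder. For $d\ge3$ the gap reduces to a constant factor exactly when $\tau$ is at least of order $N^{1/(L-1)}$. For $d\le2$ it never does. With tuning curves of arbitrary shape, the exponent at fixed $\tau$ is $\lceil d/2\rceil$. We also exhibit a linear network of optimal order for which, within the diffusion approximation, the formula linking reaction times to Fisher information is too large by a factor $N$ at the category boundary.
\end{abstract}

\section{Introduction}

This paper concerns the accuracy with which the probabilities of overlapping categories, such as vowels, can be read from a noisy neural population. In the model of \citet{BN2012}, a category $\mu$ produces a stimulus $x$, which drives the spike counts $\rr$ of $N$ Poisson cells. A decoder estimates $P(\mu|x)$ from these counts. The authors show that the cost of the Bayesian decoder is the categorical information lost by the code. At high signal-to-noise ratio, this loss is governed by the ratio of the Fisher information of the categories to that of the code \citep{BN2008}. They propose a strategy in two steps: maximize the information in the coding layer, then fit a decoder. Relying on universal approximation and on simulations, they argue that a linear combination of the counts followed by a softmax can serve as the optimal decoder. Their relation between reaction times and discrimination rests on this premise. The separation into coding and decoding problems is developed further in \citet{BN2025}.

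The cost obtained in this way decreases as $1/N$, but optimized codes can do much better. With narrow tuning curves, the Fisher information can grow as $N^2$ \citep{Berens2011}. This quantity is not always a reliable guide to the error \citep{Bethge2002}, yet scaling arguments and simulations by \citet{Kim2020} give a squared error of order $(\ln N)/N^2$ under maximum likelihood decoding. One may therefore ask how much of this gain a simple read-out can collect. The log-likelihood of a single stimulus is linear in the counts \citep{JM2006}. That of a category is in general not linear, since it involves an integral over stimuli.

Optimal linear decoders go back to \citet{SA1994}, and \citet{Gjorgjieva2019} optimize codes for them. Quadratic and higher-order read-outs have been studied as a means of extracting information from response variances, or in the presence of nuisance variables \citep{SS2004,Yang2021}. In statistics, \citet{Hartigan1994} quantifies the loss incurred by linear estimators of a signal with a change point, and \citet{SW2022} use the best error at a given polynomial degree to measure computational difficulty. These statistical works take the observation model as given. To our knowledge, the best accuracy of a read-out of given degree, when the code may be designed for it, has not been determined.

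In the present work we find this accuracy, up to constant factors, for every fixed degree. We keep a one-dimensional stimulus and independent Poisson cells with a positive baseline rate, and we impose two regularity conditions on the categories. Section~\ref{sec:model} specifies this setting. Section~\ref{sec:results} then establishes two points.

\medskip\noindent
$\bullet$ First point: the value of each degree. Linear and quadratic read-outs cannot improve on the order $1/N$, whatever the code. With bell-shaped tuning curves and a fixed observation time, a cubic read-out reaches $N^{-5/3}$ and no better. Each further degree halves the distance of the exponent to $2$. The main work is a lower bound valid for all bell-shaped codes at once, together with an explicit code, with several tuning widths, that attains it.

\medskip\noindent
$\bullet$ Second point: the role of time. A long observation compensates for a limited degree if that degree is at least three, and we find the order of the time required. For a linear read-out no such compensation occurs, and decision times in the diffusion model need not follow the Fisher information of the code.

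\medskip
In Section~\ref{sec:discussion} we return to the two-step strategy, show that the positive baseline is essential, and state the limits of the analysis.

\section{Model}
\label{sec:model}

\subsection{Categories and cost: probabilistic framework}

There are $M\ge2$ categories. The stimulus $x$ lies in an interval $X\subseteq\mathbb R$ and has density $p(x)$. The activity $\rr$ depends on the category only through $x$. A decoder returns probabilities $g(\mu|\rr)$, and its cost is
\begin{equation}
\cost=\int p(x)\,\E_x\,\mathcal C(x,\rr)\,dx,
\qquad
\mathcal C(x,\rr)=\sum_{\mu=1}^MP(\mu|x)\ln\frac{P(\mu|x)}{g(\mu|\rr)},
\end{equation}
where $\E_x$ averages over $\rr$ given $x$. For a given code the minimum is $I(\mu,x)-I(\mu,\rr)$, reached by the Bayesian decoder $g(\mu|\rr)=P(\mu|\rr)$ \citep{BN2012}.

Write $\ell(x)=\ln[P(2|x)/P(1|x)]$. We use two conditions.
\begin{itemize}
\item[(H1)] \emph{Graded transition.} There are a compact interval $X_0\subseteq X$ of positive length and an $\eta>0$ such that $p$, $P(1|\cdot)$ and $P(2|\cdot)$ are at least $\eta$ on $X_0$, and $\ell(x')-\ell(x)\ge\eta(x'-x)$ for $x<x'$ in $X_0$.
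\item[(H2)] \emph{Bounded variation.} Each $\ln P(\mu|\cdot)$ has finite total variation on $X$.
\end{itemize}
Our lower bounds need only (H1), and our upper bounds only (H2). Distinct Gaussian categories restricted to a bounded interval satisfy both, after suitable numbering. Two Gaussian categories on the whole line are treated in Section~\ref{sec:complete}.

\subsection{Neural modeling}

\subsubsection{Population code}

Given $x$, the counts $r_1,\dots,r_N$ are independent Poisson variables with means $\tau f_i(x)$. The unit of time is fixed and $\tau\ge1$. The tuning curves take values in $[f_{\min},f_{\max}]$, where
\[
0<f_{\min}<f_{\max},\qquad \Delta f=f_{\max}-f_{\min}.
\]
We call a function \emph{bell-shaped} if all its superlevel sets are intervals. This includes Gaussian curves of any position and width, sigmoids, and flat-topped curves. A bell-shaped tuning curve has total variation at most $B=2\Delta f$.

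\subsubsection{Decoding layer: polynomial read-out}

A \emph{read-out of degree $d$} has the form
\begin{equation}
g(\mu|\rr)=\frac{\exp z_\mu(\rr)}{\sum_\nu\exp z_\nu(\rr)},
\end{equation}
where each $z_\mu$ is a real polynomial of total degree at most $d$. Neither the number nor the size of its coefficients is restricted. The read-out of \citet{BN2012} has degree one.

Let $\cost_d(N,\tau)$ be the infimum of the cost over all bell-shaped codes and all read-outs of degree $d$. Let $\cost_\infty(N,\tau)$ be the infimum over bell-shaped codes with the Bayesian decoder. Finally, let $\cost_d^{\,\rm free}(N,\tau)$ be the infimum over read-outs of degree $d$ and arbitrary measurable tuning curves with values in $[f_{\min},f_{\max}]$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the categories, $f_{\min}$, $f_{\max}$ and $d$. The symbol $\asymp$ means equality up to such factors. The tensor of $j$th derivatives is $D^j$, and $\|\cdot\|$ is the Euclidean norm of the entries of a vector or tensor.

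\section{Results}
\label{sec:results}

We first state the two results on the minimal cost. We then prove the lower bounds, construct the networks that attain them, and draw the consequences for observation and reaction times.

\begin{theorem}[bell-shaped tuning curves]
\label{th:bell}
Assume (H1), (H2) and $f_{\min}>0$, and fix $d\ge1$. Put $L=1$ if $d\le2$ and $L=3\cdot2^{d-3}$ if $d\ge3$. There is an $N_0$ such that, uniformly in $N\ge N_0$ and $\tau\ge1$,
\begin{equation}
\cost_d(N,\tau)\asymp(N\tau)^{-2+1/L}+\frac1{N^2\tau}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{theorem}[arbitrary tuning curves]
\label{th:free}
Under the same assumptions, for all sufficiently large $N$ and all $\tau\ge1$,
\[
c\,(N\tau)^{-\lceil d/2\rceil}\le\cost_d^{\,\rm free}(N,\tau)\le C\,N^{-\lceil d/2\rceil}.
\]
\end{theorem}

At fixed $\tau$ the minimal cost is thus of order $N^{-\rho}$, with the following values of $\rho$.
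\begin{center}
\begin{tabular}{l|cccccc}
degree $d$ & 1&2&3&4&5&6\\ \hline
bell-shaped curves & $1$&$1$&$5/3$&$11/6$&$23/12$&$47/24$\\
arbitrary curves & $1$&$1$&$2$&$2$&$3$&$3$
\end{tabular}
\end{center}

\subsection{Optimal read-out: lower bounds on the cost}

\subsubsection{Characterization of an accurate read-out}

\noindent\textit{Mean and variance of a polynomial.}
For a polynomial $Q(\rr)$, let $q(f)$ be its mean when the vector of firing rates is $f$. The map $Q\mapsto q$ is a linear bijection on polynomials of degree at most $d$. For such polynomials,
\begin{equation}
\Var Q=\sum_{j=1}^d\frac1{j!\,\tau^j}\sum_{i_1,\dots,i_j}f_{i_1}\cdots f_{i_j}\big(\partial_{i_1}\cdots\partial_{i_j}q(f)\big)^2.
\label{eq:var}
\end{equation}
When the rates lie in $[f_{\min},f_{\max}]$ and $\tau\ge1$, one has, uniformly in $N$,
\begin{equation}
\Var Q\asymp\sum_{j=1}^d\tau^{-j}\|D^jq(f)\|^2,
\qquad
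\E Q^4\le C\,(\E Q^2)^2.
\label{eq:moments}
\end{equation}
These facts are classical in nature, and Appendix~\ref{app:poisson} proves them in the form needed here.

\medskip\noindent\textit{A flat but increasing mean.}
A small cost forces the mean output to increase along the stimulus axis while all its derivatives with respect to the rates remain small.

\begin{lemma}
\label{lem:reduce}
Assume (H1). Consider any code and any read-out of degree $d$ whose cost is below a sufficiently small constant. There are a number $\sigma\ge0$ with $\sigma^2\le C\cost$ and a polynomial $\tilde q$ on $\mathbb R^N$ of degree at most $d$ with the following property. For every integer $n\ge1$ there are stimuli $x_0<\dots<x_n$ such that the points $a_t=\sqrt\tau\,(f_i(x_t))_{i\le N}$ satisfy
\begin{align}
\|D^j\tilde q(a_t)\|&\le\sigma &&(j\ge1,\ 0\le t\le n),\label{eq:flat}\\
\tilde q(a_t)-\tilde q(a_{t-1})&\ge c/n-2\sigma &&(1\le t\le n).\label{eq:rise}
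\end{align}
\end{lemma}

\begin{proof}
Let $s(x)=P(2|x)/(P(1|x)+P(2|x))$, and define $\hat s(\rr)$ in the same way from $g$. The chain rule for relative entropy and Pinsker's inequality give, for any decoder,
\begin{equation}
\mathcal C(x,\rr)\ge4\eta\,\big(\hat s(\rr)-s(x)\big)^2\qquad(x\in X_0).
\label{eq:pinsker}
\end{equation}
Here $s$ and $\hat s$ are the logistic functions of $\ell$ and of $Z=z_2-z_1$. Since $\ell$ is bounded on $X_0$, the right-hand side is at least $c\min\{1,(Z-\ell(x))^2\}$.

Put $e(x)=\E_x(Z-\ell(x))^2$. By the Paley--Zygmund inequality and \eqref{eq:moments}, the event $(Z-\ell(x))^2\ge e(x)/2$ has probability at least $c$. Therefore
\[
\cost\ge c\int_{X_0}\min\{1,e(x)\}\,dx.
\]
If $\cost$ is small enough, Markov's inequality gives $e(x)\le C\cost$ on a subset of $X_0$ of measure at least $|X_0|/2$. Cut $X_0$ into $4(n+1)$ equal intervals. At least $2(n+1)$ of them meet this subset. Choosing a point of the subset in every second one of these gives $x_0<\dots<x_n$ with gaps at least $|X_0|/(4(n+1))$. By (H1), $\ell(x_t)-\ell(x_{t-1})\ge c/n$.

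Let $q$ be the mean of $Z$ and set $\tilde q(a)=q(a/\sqrt\tau)$. By \eqref{eq:moments},
\[
\big(\tilde q(a_t)-\ell(x_t)\big)^2+\sum_{j\ge1}\|D^j\tilde q(a_t)\|^2\le Ce(x_t)\le C\cost .
\]
Taking the last expression as $\sigma^2$ proves both claims.
\end{proof}

The lower bounds below are trivial when the cost exceeds a constant, so we may always apply the lemma.

\subsubsection{Arbitrary tuning curves}

Let $\kappa=\lceil d/2\rceil$. Take $n=1$ in Lemma~\ref{lem:reduce} and put $\phi(y)=\tilde q(a_0+y(a_1-a_0))$. The polynomial $\phi'$ has degree at most $2\kappa-1$. By Hermite interpolation it is determined, linearly, by its derivatives of orders $0,\dots,\kappa-1$ at $0$ and $1$. Since $\|a_1-a_0\|^2\le(\Delta f)^2N\tau$,
\[
c-2\sigma\le\int_0^1\phi'(y)\,dy\le C\sum_{j=1}^\kappa\big(|\phi^{(j)}(0)|+|\phi^{(j)}(1)|\big)\le C\sigma(N\tau)^{\kappa/2}.
\]
Hence $\sigma^2\ge c(N\tau)^{-\kappa}$. This proves the lower bound of Theorem~\ref{th:free}, and that of Theorem~\ref{th:bell} for $d\le2$. The second degree brings no gain in order because a quadratic polynomial cannot have two different critical values.

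\subsubsection{Bell-shaped tuning curves}
\label{sec:lower}

The second term of \eqref{eq:main} bounds the cost of every decoder:
\begin{equation}
\cost_\infty(N,\tau)\ge\frac c{N^2\tau}.
\label{eq:any}
\end{equation}
This is the expected scaling, and it follows from a standard two-point argument (Appendix~\ref{app:any}). It remains to obtain the first term for $d\ge3$. We show that $\tilde q$ must have a large third derivative along many short pieces of the code, and that its remaining $m=d-3$ degrees can only partly confine the resulting noise.

\medskip\noindent\textit{A hierarchy of blocks.}
Set $k=\lceil(N\tau)^{1/L}\rceil$ and apply Lemma~\ref{lem:reduce} with $n=k^{L-1}$. Call $\Delta_t=a_t-a_{t-1}$ the $t$th \emph{step}, and $\sqrt\tau\,\|\Delta_t\|_1$ its \emph{load}. The shape of the tuning curves enters only through the inequality
\begin{equation}
\sum_{t=1}^n|\Delta_{t,i}|\le B\sqrt\tau\qquad(1\le i\le N).
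\label{eq:tv}
\end{equation}
In particular the total load is at most $Bk^L$. Define the scales
\[
K_0=k,\qquad K_1=k^3,\qquad K_{h+1}=K_h^2\quad(1\le h\le m),
\]
so that $K_{m+1}=k^L$. At each level $h=0,\dots,m+1$, split the steps into $k^L/K_h$ blocks of $K_h/k$ consecutive steps. These partitions are nested.

Call a block of level $h$ \emph{heavy} if its load exceeds $2(m+2)BK_h$. At each level the fraction of heavy blocks is at most $1/(2(m+2))$. The set $T$ of steps that belong to no heavy block therefore has at least $n/2$ elements. If $a$ and $a'$ lie on the polygonal path formed by a block of level $h$ that is not heavy, then
\begin{equation}
\|a-a'\|^2\le\|a-a'\|_\infty\|a-a'\|_1\le B\sqrt\tau\,\|a-a'\|_1\le CK_h.
\label{eq:diam}
\end{equation}
In particular $\|\Delta_t\|^2\le Ck$ for $t\in T$.

\medskip\noindent\textit{A Bessel inequality for the steps.}
Different steps need not be orthogonal. Nevertheless, for every $v\in\mathbb R^N$, the Cauchy--Schwarz inequality and \eqref{eq:tv} give
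\begin{equation}
\sum_{t\in T}(v\cdot\Delta_t)^2\le\sum_{t\in T}\|\Delta_t\|_1\sum_i|\Delta_{t,i}|\,v_i^2\le Ck\,\|v\|^2.
\label{eq:bessel}
\end{equation}
Consider the third derivative in the direction of a step,
\[
\Gamma_t(a)=D^3\tilde q(a)[\Delta_t,\Delta_t,\Delta_t].
\]
It is a polynomial in $a$ of degree at most $m$. The tensor $D^h\Gamma_t$ is obtained by contracting $D^{h+3}\tilde q$ three times with $\Delta_t$. Bound two of these contractions using $\|\Delta_t\|^2\le Ck$, and apply \eqref{eq:bessel} to the third, for each value of the other indices. By \eqref{eq:flat}, for every $b\in\{a_0,\dots,a_n\}$,
\begin{equation}
\sum_{t\in T}\|D^h\Gamma_t(b)\|^2\le Ck^3\|D^{h+3}\tilde q(b)\|^2\le Ck^3\sigma^2\qquad(0\le h\le m).
\label{eq:onepoint}
\end{equation}

\medskip\noindent\textit{Passing from one scale to the next.}
Inequality \eqref{eq:onepoint} controls all the $\Gamma_t$ at one common point. We need to control each of them near its own step. For a polynomial $\Gamma$ of degree at most $m$, let
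\[
W_h(\Gamma;a,K)=\sum_{j=h}^mK^{j-h}\|D^j\Gamma(a)\|^2,\qquad W_{m+1}=0.
\]
This quantity is nondecreasing in $K$, and
\begin{equation}
W_h(\Gamma;a,K)=\|D^h\Gamma(a)\|^2+K\,W_{h+1}(\Gamma;a,K).
\label{eq:split}
\end{equation}
Taylor's formula gives $\|D^j\Gamma(a')\|\le\sum_{i=j}^m\|D^i\Gamma(a)\|\,\|a'-a\|^{i-j}$. Consequently
\begin{equation}
\|a'-a\|^2\le CK\quad\Longrightarrow\quad W_h(\Gamma;a',K)\le C\,W_h(\Gamma;a,K).
\label{eq:move}
\end{equation}

For $t\in T$, let $b_{h,t}$ be the initial point of the block of level $h$ that contains step $t$. Set
\[
S_h=\sum_{t\in T}W_h(\Gamma_t;b_{h,t},K_h).
\]
For $h\le m$, enlarge $K_h$ to $K_{h+1}$, then move the base point to $b_{h+1,t}$ by \eqref{eq:diam} and \eqref{eq:move}. Next apply \eqref{eq:split}, and use \eqref{eq:onepoint} once for each of the $k^L/K_{h+1}$ new base points. This yields
\[
S_h\le C\sum_{t\in T}\|D^h\Gamma_t(b_{h+1,t})\|^2+CK_{h+1}S_{h+1}
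\le C\,\frac{k^{L+3}\sigma^2}{K_{h+1}}+CK_{h+1}S_{h+1}.
\]
We have $S_{m+1}=0$, and $K_{h+2}=K_{h+1}^2$ for $0\le h<m$. Downward induction thus gives $S_h\le Ck^{L+3}\sigma^2/K_{h+1}$ for $0\le h\le m$. Since $K_1=k^3$,
\begin{equation}
S_0\le Ck^L\sigma^2.
\label{eq:S0}
\end{equation}

\medskip\noindent\textit{The rise over one step.}
For $t\in T$ let $\phi(y)=\tilde q(a_{t-1}+y\Delta_t)$. The trapezoid rule with its remainder reads
\[
\phi(1)-\phi(0)=\frac{\phi'(0)+\phi'(1)}2-\frac12\int_0^1y(1-y)\,\Gamma_t(a_{t-1}+y\Delta_t)\,dy.
\]
By \eqref{eq:flat}, the first term on the right is at most $C\sqrt k\,\sigma$. By \eqref{eq:move}, $\Gamma_t^2\le CW_0(\Gamma_t;b_{0,t},K_0)$ along the step. Together with \eqref{eq:rise} this gives
\[
n^{-2}\le Ck\sigma^2+CW_0(\Gamma_t;b_{0,t},K_0).
\]
Sum over $T$, and use $n/2\le|T|\le n$, $nk=k^L$ and \eqref{eq:S0}. We get $1/n\le Ck^L\sigma^2$, that is,
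\[
\sigma^2\ge c\,k^{1-2L}\ge c\,(N\tau)^{-2+1/L}.
\]
With \eqref{eq:any}, this proves the lower bound of Theorem~\ref{th:bell}.

\subsection{Network optimization: attaining the bounds}

\subsubsection{Groups of cells and their noise}
\label{sec:groups}

A \emph{group} $s$ has a \emph{size} $n_s\ge1$ and a \emph{profile} $y_s(x)\in[0,1]$. It consists of $\lceil n_s/\tau\rceil$ cells with the common tuning curve $f_{\min}+\Delta f\,y_s(x)$. Let the variable $Y_s$ be the average of $(f_i-f_{\min})/\Delta f$ over the group. It is an affine function of the rate vector, and equals $y_s(x)$ at stimulus $x$.

Expand a polynomial $\psi$ of the group variables around the profiles, and define its \emph{noise} $\V(\psi)$ at $x$:
\[
\psi=\overline\psi+\sum_{\alpha\ne0}c_\alpha\prod_s(Y_s-y_s(x))^{\alpha_s},
\qquad
\V(\psi)=\sum_{\alpha\ne0}c_\alpha^2\prod_sn_s^{-\alpha_s}.
\]
We call $\prod_sn_s^{-\alpha_s}$ the \emph{weight} of the monomial $\alpha$.

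If $\psi$ has degree at most $d$, it is the mean of a polynomial $Q(\rr)$ of degree at most $d$. The gradients of the $Y_s$ with respect to the rates have disjoint supports, and $\tau^{-1}\|DY_s\|^2\le1/((\Delta f)^2n_s)$. The chain rule and \eqref{eq:moments} therefore give
\begin{equation}
\E_xQ=\overline\psi,\qquad\Var_xQ\le C\,\V(\psi).
\label{eq:realize}
\end{equation}
If $\psi_1$ and $\psi_2$ involve disjoint sets of groups, the definition gives $\V(\psi_1+\psi_2)=\V(\psi_1)+\V(\psi_2)$ and
\begin{equation}
\V(\psi_1\psi_2)=\overline\psi_1^{\,2}\,\V(\psi_2)+\overline\psi_2^{\,2}\,\V(\psi_1)+\V(\psi_1)\V(\psi_2).
\label{eq:product}
\end{equation}

\subsubsection{A code with several tuning widths}

We first encode a scalar $u$, which will later be a monotone function of $x$.

\begin{lemma}
\label{lem:code}
Let $d\ge3$, $L=3\cdot2^{d-3}$, and let $k\ge2$ be an integer. There are groups with bell-shaped profiles on $[0,k^L)$, each of size at least $k$ and of total size at most $Ck^L$, and a polynomial $\Psi$ of degree at most $d$, such that
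\[
\overline\Psi=u,\qquad\V(\Psi)\le Ck\qquad\text{for every }u\in[0,k^L).
\]
\end{lemma}

\begin{proof}
Write $u=\sum_{j=0}^{L-1}k^ju_j$, with a real remainder $u_0\in[0,k)$ and digits $u_j\in\{0,\dots,k-1\}$ for $j\ge1$. Using separate groups for each $j$, we build a polynomial with mean $u_j$ and noise at most $Ck^{1-2j}$. The sum of these polynomials with coefficients $k^j$ is the required $\Psi$.

For $K$ a power of $k$, the \emph{$K$-intervals} are the consecutive half-open intervals of length $K$ that partition $[0,k^L)$. If $K\ge k^L$, the whole range is the only one. A \emph{local estimator} of $u_j$, of \emph{range} $K$ and noise $V$, is a family of polynomials $\psi_J$, indexed by the $K$-intervals and involving disjoint sets of groups, such that for all $u\in[0,k^L)$
\[
\overline\psi_J=u_j\mathbf 1_J(u),\qquad\V(\psi_J)\le V.
\]
Our task is to reach a range of at least $k^L$.

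\medskip\noindent\textit{Gating squares the range.}
Suppose that $K<k^L$ and $VK\ge k^2$. For each $K$-interval $J$, add a new group of size $K$ and profile $\mathbf 1_J$, with variable $G_J$. For each $K^2$-interval $J'$, put $\psi_{J'}=\sum_{J\subseteq J'}G_J\psi_J$. This sum has at most $K$ terms, and at most one $J$ contains $u$. By \eqref{eq:product},
\[
\V(\psi_{J'})\le V+\frac{k^2}K+K\,\frac VK\le3V.
\]
We obtain a local estimator of range $K^2$ and noise $3V$, at the price of one degree and of groups of total size $k^L$. The condition $VK\ge k^2$ is preserved, so the operation can be repeated. We stop as soon as the range reaches $k^L$.

\medskip\noindent\textit{The remainder.}
For each $k$-interval $J$, take a group of size $k$ with the bell-shaped profile $u_0\mathbf 1_J/k$, and let $\psi_J$ be $k$ times its variable. This has degree $1$, range $k$ and noise $k$, so gating applies. At most $d-1$ gatings suffice, since $2^{d-1}\ge L$.

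\medskip\noindent\textit{The digits.}
Let $j\ge1$, and let $J$ be a $k^{j+1}$-interval. For $i=1,\dots,k-1$, take a group of size $k^j$, with variable $Y_{J,i}$, whose profile is the indicator of the interval $\{u\in J:u_j\ge i\}$. Take also a group of size $k^{j+1}$ and profile $\mathbf 1_J$, with variable $U_J$. For any $u$, the pair of profiles of $(Y_{J,i},U_J)$ is $(0,0)$, $(0,1)$ or $(1,1)$. Consider
\begin{equation}
\chi_3(Y,U)=3YU(1+Y-U)-2Y^3,\qquad\chi_4(Y,U)=Y^2U(4-2Y-U).
\end{equation}
Both reduce at $U=1$ to $3Y^2-2Y^3$, the majority polynomial used by \citet{vN1956} to restore a noisy signal. Both equal $Y$ at the three points. Their gradients,
\begin{align*}
D\chi_3&=\big(3U(1+2Y-U)-6Y^2,\ 3Y(1+Y-2U)\big),\\
D\chi_4&=\big(2YU(4-3Y-U),\ 2Y^2(2-Y-U)\big),
\end{align*}
vanish at the three points. With either choice of $\chi$, the polynomial $\theta_J=\sum_{i=1}^{k-1}\chi(Y_{J,i},U_J)$ thus has mean $u_j\mathbf 1_J$, and its expansion has no linear term.

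The expansion has $O(k)$ monomials that involve some $Y_{J,i}$, each with a bounded coefficient and a weight at most $k^{-2j}$. It has $O(1)$ nonconstant monomials in $U_J$ alone, each with a coefficient $O(k)$ and a weight at most $k^{-2j-2}$. Hence, for every $u$,
\begin{equation}
\V(\theta_J)\le Ck^{1-2j}.
\label{eq:active}
\end{equation}
When $u\notin J$ the expansion is taken at the origin and the noise is smaller, which allows us to add many $\theta_J$ before gating. There are three cases.

(a) Let $j=1$ and use $\chi_3$. Its monomials $YU$, $Y^2U$, $YU^2$ and $Y^3$ all have weight at most $k^{-3}$. Thus $\V(\theta_J)\le Ck^{-2}$ for $u\notin J$. Add the $k$ polynomials $\theta_J$ within each $k^3$-interval. By \eqref{eq:active} the result has degree $3$, range $k^3$ and noise $C/k$, where we may take $C\ge1$. Gating applies, and $d-3$ gatings give the range $k^L$.

(b) Let $j\ge2$ and $d=3$. Then $L=3$, $j=2$, and there is a single interval $J$. Use $\chi_3$ and conclude by \eqref{eq:active}.

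(c) Let $j\ge2$ and $d\ge4$, and use $\chi_4$. Its monomials are divisible by $Y^2U$, so their weights are at most $k^{-3j-1}$. Thus $\V(\theta_J)\le Ck^{-3j}$ for $u\notin J$. Add the polynomials $\theta_J$ within each $k^{2j+2}$-interval, of which there are at most $k^{j+1}$. The result has degree $4$, range $k^{2j+2}$ and noise $Ck^{1-2j}$, again with $C\ge1$. Gating applies. At most $d-4$ gatings suffice, since $(2j+2)2^{d-4}\ge L$.

\medskip
In all, we have used a number of families of groups that depends only on $d$. Each family has total size at most $k^L$, and each group has size at least $k$.
\end{proof}

\subsubsection{The complete network}
\label{sec:complete}

\noindent\textit{Reduction to monotone functions.}
As a function of the vector $z$, the cost $\mathcal C(x,\rr)$ has Hessian $\operatorname{diag}(g)-gg^{\top}$, which is bounded above by the identity. The cost and its gradient vanish at $z_\mu=\ln P(\mu|x)$. Hence
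\begin{equation}
\mathcal C(x,\rr)\le\frac12\sum_\mu\big(z_\mu(\rr)-\ln P(\mu|x)\big)^2.
\label{eq:quad}
\end{equation}
By (H2), each $\ln P(\mu|\cdot)$ is a difference of two bounded nondecreasing functions. We allot $\lfloor N/2M\rfloor$ cells to each of these $2M$ functions and ignore unused cells. It suffices to estimate one such function $H$, with values in some interval $[H_0,H_0+R)$, with the required mean squared error at every $x$.

\medskip\noindent\textit{Bell-shaped tuning curves.}
For $d\le2$, put all the allotted cells in one group with profile $(H-H_0)/R$. Its linear estimator is unbiased, with variance at most $CR^2/(N\tau)$.

For $d\ge3$, set
\[
\tau_1=\min\{\tau,N^{1/(L-1)}\},\qquad k=\lfloor c_1(N\tau_1)^{1/L}\rfloor,
\]
where $c_1$ is a small constant. For $N\ge N_0$ we have $k\ge2$. Apply Lemma~\ref{lem:code} to $u=k^L(H(x)-H_0)/R$. The profiles remain bell-shaped in $x$ because $H$ is monotone. Realize the groups for the observation time $\tau_1$. There are at most $Ck^{L-1}$ groups, so the number of cells is at most
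\[
Ck^L/\tau_1+Ck^{L-1}\le C(c_1^L+c_1^{L-1})N.
\]
This is within the allotment if $c_1$ is small. By \eqref{eq:realize}, we obtain an unbiased estimator of $H$ with variance at most $CR^2k^{1-2L}$.

Now keep the same code and the same mean polynomial $q$, but observe for the time $\tau$. By \eqref{eq:var}, the variance is multiplied by at most $\tau_1/\tau$. It is therefore at most
\[
CR^2\,(N\tau_1)^{-2+1/L}\,\frac{\tau_1}\tau.
\]
This equals $CR^2(N\tau)^{-2+1/L}$ if $\tau_1=\tau$, and $CR^2/(N^2\tau)$ otherwise. The proof of Theorem~\ref{th:bell} is complete.

\medskip\noindent\textit{Arbitrary tuning curves.}
Let $\kappa=\lceil d/2\rceil$. Let $\chi$ be the polynomial of degree $2\kappa-1\le d$ with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(Y)$ proportional to $Y^{\kappa-1}(1-Y)^{\kappa-1}$. For an integer $n\ge2$, put $j_*=\lceil\kappa\log_2n\rceil$ and expand
\[
\frac{H(x)-H_0}R=\sum_{j=1}^{j_*}2^{-j}y_j(x)+2^{-j_*}y_*(x),\qquad y_j\in\{0,1\},\quad y_*\in[0,1).
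\]
Give the profile $y_j$ a group of size $n_j=\lceil n2^{-j/\kappa}\rceil$, and $y_*$ a group of size $1$. This uses at most $Cn$ cells. The polynomial $\sum_j2^{-j}\chi(Y_j)+2^{-j_*}Y_*$ has the correct mean. The derivatives of $\chi$ of orders $1,\dots,\kappa-1$ vanish at $0$ and $1$, so the noise is at most
\[
C\sum_j4^{-j}n_j^{-\kappa}+4^{-j_*}\le Cn^{-\kappa}.
\]
Taking $n=\lfloor cN\rfloor$ completes the proof of Theorem~\ref{th:free}.

\medskip\noindent\textit{Smooth tuning curves.}
The discontinuities in these codes are not essential. Set each curve to $f_{\min}$ outside a large interval and convolve it with a narrow Gaussian. Convolution with a Gaussian preserves unimodality \citep{Ibragimov1956}, and the rates stay in $[f_{\min},f_{\max}]$. The new curves converge to the old ones almost everywhere. For a fixed read-out the cost then converges, by dominated convergence. Both theorems therefore hold unchanged for smooth tuning curves.

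\medskip\noindent\textit{Application to Gaussian categories.}
Two distinct Gaussian categories on the whole line satisfy (H1) but not (H2). Estimate instead $z^*_\mu=\max\{\ln P(\mu|x),-3\ln(N\tau)\}$. Each posterior has at most two monotone pieces, so $z_\mu^*$ has total variation $O(\ln(N\tau))$. As $z^*_\mu\ge\ln P(\mu|x)$, the cost at $z^*$ is at most $\ln\sum_\mu\exp z^*_\mu\le2(N\tau)^{-3}$. Our estimators are unbiased, so by the Hessian bound their fluctuations add at most $\frac12\sum_\mu\Var_xz_\mu$. The lower bounds thus hold as stated, and the upper bounds hold with an additional factor $\ln^2(N\tau)$. The exponents are the same.

\subsection{Observation times and reaction times}

\subsubsection{Time needed to match the Bayesian decoder}

\begin{corollary}
\label{cor:time}
Make the assumptions of Theorem~\ref{th:bell}, and let $N\to\infty$ with $\tau=\tau(N)\ge1$.
\begin{itemize}
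\item[(i)] For $d\ge3$, the ratio $\cost_d/\cost_\infty$ is bounded if and only if $\tau/N^{1/(L-1)}$ is bounded away from zero.
\item[(ii)] For $d\le2$ and every $\varepsilon>0$, there is a $c_\varepsilon>0$ such that $\cost_d/\cost_\infty\ge c_\varepsilon N^{1-\varepsilon}$ for large $N$, whatever $\tau$.
\end{itemize}
\end{corollary}

\begin{proof}
The ratio of the first to the second term of \eqref{eq:main} is $(N/\tau^{L-1})^{1/L}$. If it is bounded, \eqref{eq:any} gives $\cost_d=O(\cost_\infty)$. If it tends to infinity along a subsequence, the first term for degree $d$ is there of larger order than both terms for degree $d+1$. Since $\cost_\infty\le\cost_{d+1}$, this proves (i). For (ii), compare with a degree whose constant $L'$ exceeds $1/\varepsilon$. The ratio is at least $c_\varepsilon\min\{(N\tau)^{1-1/L'},N\}$.
\end{proof}

A cubic read-out thus needs a time of order $N^{1/2}$, a quartic one $N^{1/5}$, and a quintic one $N^{1/11}$.

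\subsubsection{Illustration on the diffusion model}

For two categories, \citet{BN2012} let $\sum_iw_ir_i$ evolve until it reaches a bound $\pm\gamma$. Suppose that its drift $\sum_iw_if_i(x)$ equals $b_0(x-x_f)$, with $b_0>0$, on a stimulus continuum of length $\Lambda$. This is the form required by Gaussian categories of equal variance with boundary $x_f$. Put $v(x)=\sum_iw_i^2f_i(x)$, $F(x)=b_0^2/v(x)$ and $\beta=\gamma/b_0$. In the diffusion approximation, the mean decision time is
\begin{equation}
\beta^2F(x)\,\Phi\big(\beta F(x)(x-x_f)\big),\qquad\Phi(y)=\frac{\tanh y}y.
\label{eq:rt}
\end{equation}
The link with discrimination comes from identifying $F$ with the Fisher information rate $F^0_{\rm code}=\sum_i(f_i')^2/f_i$, which presumes an efficient read-out.

The Cauchy--Schwarz inequality between the two ends of the continuum gives $b_0^2\Lambda^2\le N(\Delta f)^2\sum_iw_i^2$. Hence, for every code,
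\[
F(x)\le F_*=\frac{N(\Delta f)^2}{f_{\min}\Lambda^2}.
\]
The Fisher information has no such ceiling. Take $N$ even and $x_f$ at the center of the continuum, and cut the continuum into $N$ equal segments. Let the rate of cell $i$ rise linearly from $f_{\min}$ to $f_{\max}$ across segment $i$, in the direction away from $x_f$, and be constant on either side. Give the cells on the right the weight $w=b_0\Lambda/(N\Delta f)$, and those on the left the weight $-w$.

The drift is then exactly $b_0(x-x_f)$. If the stimuli are confined to the continuum and $\tau b_0(x-x_f)=\ell(x)$, the estimated log-odds are unbiased with variance $\tau v(x)=O(1/(N\tau))$. The network thus has the optimal order of cost for its degree. Yet, as $x\to x_f$,
\[
F(x)\to F_*,\qquad F^0_{\rm code}(x)\to\frac{(N\Delta f/\Lambda)^2}{f_{\min}}=NF_*.
\]
Using $F^0_{\rm code}$ in \eqref{eq:rt} therefore overestimates the decision time at the boundary by a factor $N$.

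\section{Discussion}
\label{sec:discussion}

\subsection{Interplay between coding and decoding}

Our results do not contradict the expression of the Bayesian cost given by \citet{BN2008,BN2012} for codes whose Fisher information is of order $N\tau$. They concern the outcome of the two-step strategy once the code is fully optimized. Suppose that a bell-shaped code minimizes the information loss, even only up to a constant factor. By Corollary~\ref{cor:time}, every linear or quadratic read-out of it has a cost larger than that loss by a factor of order at least $N^{1-\varepsilon}$. In the decomposition of \citet{BN2025}, nearly all the cost is then decoding cost. Universal approximation does not prevent this, because it controls the mean of the read-out and says nothing about its variance.

\subsection{Role of spontaneous activity}

The slow approach of the exponents to $2$ comes from cells that fire while the stimulus is far from their preferred region. The assumption $f_{\min}>0$ cannot be dropped: if $f_{\min}=0$, $\tau=1$ and (H2) holds, a cubic read-out of a bell-shaped code already has cost $O(N^{-2})$.

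To see this, approximate $u\in[0,1)$ by its first $j_*$ binary digits. For each dyadic interval of length $2^{-j}$ on which the $j$th digit is $1$, take $n_j=\lceil2^{3(j_*-j)/4}\rceil$ cells with the indicator of that interval as profile. This uses $O(2^{j_*})$ cells. Add the terms $2^{-j}(1-(1-Y)^3)$ over all these groups. Silent groups have no variance, and at most one group is active for each $j$. By \eqref{eq:var} the total variance is at most $C\sum_j4^{-j}n_j^{-3}=O(4^{-j_*})$. The bias is at most $2^{-j_*}$. Taking $2^{j_*}$ of order $N$ and using \eqref{eq:quad} proves the claim.

\subsection{Concluding remarks}

Within the model of Section~\ref{sec:model}, the order $1/(N\tau)$ is the best that the architecture of Bonnasse-Gahot and Nadal can achieve. Among polynomial read-outs, improving it requires products of at least three spike counts, and Theorem~\ref{th:bell} gives the full extent of the improvement for bell-shaped codes.

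We have determined orders of magnitude and not constants. The constants in our lower bounds become small with $f_{\min}$, so the differences between degrees may only show in large populations. The lower bounds apply to Gaussian tuning curves, but our constructions use other bell shapes, and we have not shown that Gaussian curves attain the same rates. The constructions also assume exactly tuned coefficients. Correlated noise, multidimensional stimuli and degrees that grow with $N$ are left to further work.

\appendix

\section{Polynomials of Poisson counts: variance and fourth moment}
\label{app:poisson}

\noindent\textit{Variance.}
Let $\lambda_i=\tau f_i$, and let $P_\lambda$ be the law of $\rr$. The product of falling factorials $\prod_ir_i(r_i-1)\cdots(r_i-\alpha_i+1)$ has mean $\lambda^\alpha$. Hence $Q\mapsto q$ is a bijection that preserves the degree. Define the Charlier polynomials $\pi_\alpha$ by
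\[
\frac{P_{\lambda+v}(\rr)}{P_\lambda(\rr)}=\prod_ie^{-v_i}\Big(1+\frac{v_i}{\lambda_i}\Big)^{r_i}=\sum_\alpha\frac{v^\alpha}{\alpha!}\,\pi_\alpha(\rr).
\]
The leading term of $\pi_\alpha$ is a nonzero multiple of $\rr^\alpha$. The $\pi_\alpha$ with $|\alpha|\le d$ therefore form a basis of the polynomials of degree at most $d$. The product of two such generating functions, with parameters $v$ and $v'$, has mean $\exp(\sum_iv_iv_i'/\lambda_i)$. Thus the $\pi_\alpha$ are orthogonal, with $\E\pi_\alpha^2=\alpha!/\lambda^\alpha$. Moreover, $\E[Q\pi_\alpha]=\partial_\lambda^\alpha\,\E Q=\tau^{-|\alpha|}\partial^\alpha q(f)$. Parseval's identity gives
\[
\Var Q=\sum_{\alpha\ne0}\frac{f^\alpha}{\alpha!\,\tau^{|\alpha|}}\big(\partial^\alpha q(f)\big)^2,
\]
which is \eqref{eq:var}. The identity extends to zero rates by continuity. The first part of \eqref{eq:moments} follows from it.

\medskip\noindent\textit{Fourth moment.}
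We follow the usual inductive proof of the inequality of \citet{Bonami1970}; see \citet[Chapter~9]{ODonnell2014}. Consider first one Poisson count $r$ of mean $\lambda\ge f_{\min}$. The cumulants of $\xi=(r-\lambda)/\sqrt\lambda$ of order $j\ge2$ are $\lambda^{1-j/2}$. Its moments are thus continuous functions of $\lambda^{-1/2}$ on the compact interval $[0,f_{\min}^{-1/2}]$, with the Gaussian moments at $0$. All these laws have infinite support, so a nonzero polynomial has a positive second moment under each of them. Normalize the coefficient vector of a polynomial in $\xi$ to length one. Compactness then gives a constant $A$ such that
\[
\E R^4\le A\,(\E R^2)^2
\]
for every polynomial $R(r)$ of degree at most $d$ and every $\lambda\ge f_{\min}$.

Put $A_1=\max\{4,\sqrt{3A}\}$. We prove by induction on $N$ that $\|Q\|_{L^4}^2\le A_1^{\deg Q}\|Q\|_{L^2}^2$ whenever $\deg Q\le d$. The case $N=0$ is trivial. Expand $Q=Q_0+R$ with $R=\sum_{j\ge1}Q_je_j(r_N)$. Here the $e_j$ are the orthonormal polynomials of $r_N$, and $Q_j$ is a polynomial in the other counts of degree at most $\deg Q-j$. Let $\E_N$ average over $r_N$ only. Since $\E_NR=0$ and $4|Q_0R^3|\le2Q_0^2R^2+2R^4$,
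\[
\E_NQ^4\le Q_0^4+8Q_0^2\,\E_NR^2+3\,\E_NR^4\le\Big(Q_0^2+A_1\sum_{j\ge1}Q_j^2\Big)^2.
\]
Minkowski's inequality and the induction hypothesis give
\[
\|Q\|_{L^4}^2\le\|Q_0\|_{L^4}^2+A_1\sum_{j\ge1}\|Q_j\|_{L^4}^2\le A_1^{\deg Q}\sum_{j\ge0}\|Q_j\|_{L^2}^2=A_1^{\deg Q}\|Q\|_{L^2}^2.
\]
This proves the second part of \eqref{eq:moments}.

\section{Unrestricted decoders: two-point bound}
\label{app:any}

We prove \eqref{eq:any} by Le Cam's method \citep[Chapter~2]{Tsybakov2009}. Let $X_1$ be the left half of $X_0$, and let $\delta=c_2/(N\sqrt\tau)$ with $c_2\le|X_0|/2$ small. Each tuning curve has total variation at most $B$, so
\[
\int_{X_1}\|f(x+\delta)-f(x)\|_1\,dx\le BN\delta.
\]
On at least half of $X_1$ we therefore have $\|f(x+\delta)-f(x)\|_1\le Cc_2/\sqrt\tau$. For such $x$, the relative entropy between the laws of $\rr$ at $x$ and at $x+\delta$ is at most
\[
\frac\tau{f_{\min}}\,\|f(x+\delta)-f(x)\|^2\le Cc_2^2.
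\]
Choose $c_2$ so that this is at most $1/2$. By Pinsker's inequality, the two laws then have a common part of mass at least $1/2$. For any decoder it follows that
\[
\E_x\big(\hat s-s(x)\big)^2+\E_{x+\delta}\big(\hat s-s(x+\delta)\big)^2\ge\frac14\big(s(x+\delta)-s(x)\big)^2\ge c\delta^2,
\]
where the last step uses (H1). Integrating over these $x$ and applying \eqref{eq:pinsker} gives $\cost\ge c\delta^2$, which is \eqref{eq:any}.

\end{document}
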